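# A Short Convergence Proof for Distributed Accelerated Proximal Coordinate Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Ren and Zhu for the distributed accelerated proximal coordinate gradient method (DisAPCG). It yields both the linear and the accelerated sublinear rate, with the original assumptions and constants. Earlier analyses of such methods control the nonsmooth term by expanding the iterate over all past proximal points and tracking the coefficients. We replace this expansion by one application of convexity on a line segment. The sampling and the proximal step are then handled together by one separable function.

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^N}\; F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^n\Psi_i(x_i), \tag{1}$$

where $x_1,\dots,x_n$ are the blocks of $x$, the function $f$ is convex and differentiable on $\mathbb R^N$, and each $\Psi_i$ is proper, convex and lower semi-continuous. Since $\Psi_i$ may take the value $+\infty$, the model includes blockwise constraints as well as regularizers.

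Ren and Zhu [2017] introduced DisAPCG to solve (1) on a cluster that updates $\kappa$ blocks per iteration. Their main theorem gives an $O(1/t^2)$ rate in general, and the rate $(1-\sqrt{\kappa\mu}/n)^t$ when $f$ has convexity parameter $\mu$. Our aim is a simpler proof of that theorem.

### 1.1 Related Work and Motivation

Accelerated coordinate descent goes back to Nesterov [2012], and short proofs are known when $\Psi=0$ [Qu and Richtárik, 2014]. A general $\Psi$ is harder to handle. The new iterate is obtained by extrapolation, so even its feasibility requires an argument.

Fercoq and Richtárik [2015] resolved this for $\mu=0$. They write the iterate $x^{(t)}$ as a convex combination of all the proximal points $z^{(0)},\dots,z^{(t)}$, and replace $\Psi(x^{(t)})$ by the same combination of the values $\Psi(z^{(l)})$. Lin, Lu and Xiao [2014] extended the argument to $\mu\ge0$, which gives the case $\kappa=1$ of the theorem considered here. Hendrikx *et al.* [2020] adapted it to arbitrary samplings of blocks. The same expansion is used in [Dvurechensky *et al.*, 2017; Luke and Malitsky, 2018; Bilenne, 2024].

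Ren and Zhu place their proof in an appendix that was not available to us. We therefore compare with [Lin *et al.*, 2014], the closest complete proof we know. Lemma 2 of its arXiv version constructs a triangular array of coefficients by a three-case recursion. It must show, in particular, that

$$\Big(1-\frac\mu n\Big)\frac{\alpha_t\gamma_t+n\alpha_{t-1}\gamma_{t+1}}{\alpha_t\gamma_t+\gamma_{t+1}}-\frac{(1-\alpha_t)\gamma_t}{n\alpha_t}\ \ge\ 0 .$$

Lemma 3 there derives a recursion for the resulting bound on $\Psi$ through further rational identities. Both lemmas treat the start of the run separately.

Our proof needs neither lemma. We keep only a two-point representation $x=(1-\sqrt\gamma)u+\sqrt\gamma\,z$. Every point formed before the next sample is used lies on the segment $[u,z]$, where $\Psi$ is below its chord. The chord is affine, so the required inequality follows directly from the linear relations among these points. We also avoid computing separate expectations for $f$, for $\Psi$ and for the distance to the optimum, and we do not need the usual auxiliary full-dimensional proximal step.

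Several ingredients are borrowed. The idea of replacing $\Psi(x)$ by an upper bound that gives $\Psi(z)$ this particular weight is due to Fercoq and Richtárik, and our $u$ corresponds to the older terms of their expansion merged into one point. The identities (6) appear, up to notation, in [Lin *et al.*, 2014; Hendrikx *et al.*, 2020]. The inequality we use for a proximal minimizer is classical; see [Tseng, 2008]. Lemmas 1 and 2 below are standard, and we reprove them. Our contribution is the chord argument and the resulting short analysis of the potential (8), which we have not seen elsewhere.

### 1.2 Outline of The Paper

Section 2 states the assumptions, the algorithm and the theorem. Section 3 proves the theorem, and Section 4 concludes. The appendix contains the proofs of the two standard lemmas.

## 2 The DisAPCG Method

### 2.1 Notations, Assumptions and Settings

Let $U_i$ embed the $i$-th block $\mathbb R^{N_i}$ into $\mathbb R^N$, and let $\nabla_if=U_i^\top\nabla f$. The set $X^*$ of solutions of (1) is nonempty, and $F^*$ is the optimal value. We write $[u,z]$ for the segment joining $u$ and $z$.

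Each of $K$ nodes owns $n/K$ blocks. In every iteration it samples $\tau$ of them uniformly, independently of the past. Put $\kappa=\tau K$ and $p=\kappa/n$. The set $S^{(t)}$ of all blocks sampled in iteration $t$ satisfies

$$|S^{(t)}|=\kappa,\qquad \mathbb P\big(i\in S^{(t)}\mid S^{(0)},\dots,S^{(t-1)}\big)=p\quad\text{for every } i. \tag{2}$$

**Assumption 1.** *There are constants $L_i>0$ with $\|\nabla_if(x+U_ih_i)-\nabla_if(x)\|_2\le L_i\|h_i\|_2$ for all $i$, $x$ and $h_i$.*

We use the notation

$$\|v\|_L^2=\sum_{i=1}^nL_i\|v_i\|_2^2,\qquad \|v\|^2=\kappa\|v\|_L^2 .$$

Thus a norm without a subscript always carries the weights $\kappa L_i$. The inner product $\langle\cdot,\cdot\rangle$ is the standard one.

**Assumption 2.** *There is $\mu\ge0$ such that, for all $v\in\mathbb R^N$ and $y\in\operatorname{dom}\Psi$,*

$$f(v)\ge f(y)+\langle\nabla f(y),v-y\rangle+\frac\mu2\|v-y\|_L^2. \tag{3}$$

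With $\mu_\kappa=\mu/\kappa$, the last term equals $\frac{\mu_\kappa}2\|v-y\|^2$. Assumption 1 is used only through the following bound.

**Lemma 1** (cf. [Richtárik and Takáč, 2013])**.** *If $h$ vanishes outside a set of $\kappa$ blocks, then for every $y$,*

$$f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\tfrac12\|h\|^2 .$$

### 2.2 The DisAPCG Algorithm

Algorithm 1 is the method of [Ren and Zhu, 2017], with the updates of all nodes written together and the center of the proximal step named $w^{(t)}$.

---

**Algorithm 1** DisAPCG

**Initialize:** $z^{(0)}=x^{(0)}\in\operatorname{dom}\Psi$ and $0<\gamma_0\in[\mu_\kappa,1]$.

**for** $t=0,1,2,\dots$ **do:**

1. Sample $S^{(t)}$.
2. Find $\alpha_t\in(0,p]$ with $\alpha_t^2/p^2=(1-\alpha_t)\gamma_t+\alpha_t\mu_\kappa$. Call this common value $\gamma_{t+1}$, and put $\beta_t=\alpha_t\mu_\kappa/\gamma_{t+1}$.
3. Set
$$y^{(t)}=\frac{\alpha_t\gamma_tz^{(t)}+\gamma_{t+1}x^{(t)}}{\alpha_t\gamma_t+\gamma_{t+1}},\qquad w^{(t)}=(1-\beta_t)z^{(t)}+\beta_ty^{(t)}.$$
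4. For $i\notin S^{(t)}$, set $z_i^{(t+1)}=w_i^{(t)}$. For $i\in S^{(t)}$, set
$$z_i^{(t+1)}=\operatorname*{argmin}_{v_i\in\mathbb R^{N_i}}\ \frac{n\alpha_tL_i}2\|v_i-w_i^{(t)}\|_2^2+\langle\nabla_if(y^{(t)}),v_i\rangle+\Psi_i(v_i).$$
5. Set
$$x^{(t+1)}=y^{(t)}+\frac{\alpha_t}p\big(z^{(t+1)}-z^{(t)}\big)+p\mu_\kappa\big(z^{(t)}-y^{(t)}\big).$$

---

The scalars in Step 2 are deterministic and satisfy Nesterov's usual estimates.

**Lemma 2** (cf. [Nesterov, 2004, Lemma 2.2.4])**.** *Step 2 determines $\alpha_t$ uniquely, every $\gamma_t$ is positive, and $\mu_\kappa\le\gamma_{t+1}\le\gamma_t\le1$. Moreover,*

$$\lambda_t:=\prod_{j=0}^{t-1}(1-\alpha_j)\le\min\left\{\Big(1-\frac{\sqrt{\kappa\mu}}n\Big)^t,\ \Big(\frac{2n}{2n+t\kappa\sqrt{\gamma_0}}\Big)^2\right\}.$$

### 2.3 Convergence Analysis

We can now state the theorem. Its proof is in Section 3.

**Theorem 1** ([Ren and Zhu, 2017])**.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy, for every $t\ge0$,*

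$$\mathbb E[F(x^{(t)})]-F^*\le\min\left\{\Big(1-\frac{\sqrt{\kappa\mu}}n\Big)^t,\Big(\frac{2n}{2n+t\kappa\sqrt{\gamma_0}}\Big)^2\right\}\Big(F(x^{(0)})-F^*+\frac{\gamma_0}2\kappa R_0^2\Big), \tag{4}$$

*where $R_0=\min_{x^*\in X^*}\|x^{(0)}-x^*\|_L$.*

The inequality $1-a\le e^{-a}$ turns the linear rate into an iteration count.

**Corollary 1.** *If $\mu>0$, then $\mathbb E[F(x^{(t)})]-F^*\le\epsilon$ whenever*

$$t\ge\frac n{\sqrt{\kappa\mu}}\log\frac{F(x^{(0)})-F^*+\gamma_0\kappa R_0^2/2}{\epsilon}.$$

**Remark 1.** We have corrected two misprints in the source. First, its Step 4 is indexed by the blocks a node owns, where the sampled blocks are meant, as its Step 1 and Algorithm 2 show.

Second, it defines $R_0$ as a squared distance and squares it again in the bound. That reading is false. Take $N=n=\kappa=L_1=\gamma_0=1$, $\mu=0$, $\Psi=0$ and $f(x)=x^2/8$. Then $F(x^{(1)})=\frac9{16}F(x^{(0)})$, which exceeds $\frac49\big(F(x^{(0)})+\frac12|x^{(0)}|^4\big)$ for small $x^{(0)}\ne0$. Our $R_0$ agrees with that of [Lin *et al.*, 2014].

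**Remark 2.** The proof uses no property of the sampling other than (2). It therefore also covers nodes of unequal sizes, provided all blocks have the same probability of being sampled.

## 3 Proof of The Main Theorem

Put $\theta_t=\sqrt{\gamma_t}$. Within one iteration we drop the index $t$ and mark the index $t+1$ by a plus sign. Step 2 and Lemma 2 give

$$0<\alpha=p\theta_+\le\theta_+\le\theta\le1,\qquad \gamma_+\beta=\alpha\mu_\kappa,\qquad \gamma_+(1-\beta)=(1-\alpha)\gamma. \tag{5}$$

In particular $\beta\in[0,1]$. Steps 3 and 5 imply

$$y=(1-\alpha)x+\alpha w,\qquad x^+=y+\theta_+(z^+-w). \tag{6}$$

Indeed, Step 3 says that $\gamma_+(y-x)=\alpha\gamma(z-y)$. Multiplying by $(1-\alpha)/\gamma_+$ gives $(1-\alpha)(y-x)=\alpha(1-\beta)(z-y)=\alpha(w-y)$, which is the first identity. The second is Step 5, because $\alpha/p=\theta_+$ and $p\mu_\kappa=\theta_+\beta$.

### 3.1 The Chord Inequality

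**Lemma 3.** *Suppose that $x=(1-\theta)u+\theta z$ with $u,z\in\operatorname{dom}\Psi$. Then $y,w\in[u,z]$. Moreover, there is a point $u^+\in[u,z]$, not depending on the current sample $S$, such that $x^+=(1-\theta_+)u^++\theta_+z^+$ and*

$$(1-\theta_+)\Psi(u^+)+(\theta_+-\alpha)\Psi(w)\le(1-\alpha)\big[(1-\theta)\Psi(u)+\theta\Psi(z)\big]. \tag{7}$$

*Proof.* By Step 3, $y\in[x,z]$ and $w\in[y,z]$. Hence $y=u+a(z-u)$ and $w=u+b(z-u)$ with $\theta\le a\le b\le1$. Since $\theta_+b\le a\le b$, there is $c\in[0,b]$ with $a=(1-\theta_+)c+\theta_+b$.

Put $u^+=u+c(z-u)$, so that $y=(1-\theta_+)u^++\theta_+w$. Substituting this into (6) gives the formula for $x^+$, and also

$$(1-\theta_+)u^++(\theta_+-\alpha)w=(1-\alpha)x .$$

The weights on the left are nonnegative and sum to $1-\alpha$. Let $\ell$ be an affine function that agrees with $\Psi$ at $u$ and $z$. By convexity, $\Psi\le\ell$ on $[u,z]$. The left side of (7) is therefore at most

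$$(1-\theta_+)\ell(u^+)+(\theta_+-\alpha)\ell(w)=(1-\alpha)\ell(x),$$

which is the right side of (7). ∎

The hypothesis of Lemma 3 holds at $t=0$ with $u^{(0)}=x^{(0)}$. It passes to the next iteration, since each block of $z^+$ is either a block of $w$ or a proximal minimizer, and so $z^+\in\operatorname{dom}\Psi$. By induction, for all $t$,

$$x^{(t)}=(1-\theta_t)u^{(t)}+\theta_tz^{(t)},\qquad u^{(t)},\,z^{(t)},\,y^{(t)},\,w^{(t)}\in\operatorname{dom}\Psi .$$

### 3.2 Contraction of The Potential

Fix $x^*\in X^*$ attaining $R_0$, and define

$$V_t=f(x^{(t)})+(1-\theta_t)\Psi(u^{(t)})+\theta_t\Psi(z^{(t)})-F^*+\frac{\gamma_t}2\|z^{(t)}-x^*\|^2. \tag{8}$$

Let $\mathbb E_t$ denote expectation conditional on $S^{(0)},\dots,S^{(t-1)}$. All expectations below are finite sums of finite values.

**Proposition 1.** *For every $t\ge0$, we have $\mathbb E_t[V_{t+1}]\le(1-\alpha_t)V_t$.*

*Proof.* Let $g=\nabla f(y)$, and consider the block-separable function

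$$Q(v)=\sum_{i=1}^nQ_i(v_i)=\Psi(v)+\langle g,v-w\rangle+\frac{\theta_+}2\|v-w\|^2+\frac{\theta_+}2\|v-x^*\|^2 .$$

By (6), the vector $x^+-y=\theta_+(z^+-w)$ vanishes outside $S$. Lemma 1 thus gives

$$V_{t+1}+F^*\le f(y)+(1-\theta_+)\Psi(u^+)+\theta_+Q(z^+). \tag{9}$$

On the right, only $z^+$ depends on $S$.

Since $\theta_+\kappa L_i=n\alpha L_i$, the first three terms of $Q_i$ form the objective of Step 4, up to a constant. That objective is $\theta_+\kappa L_i$-strongly convex. For $i\in S$, its value at $x_i^*$ therefore exceeds its minimum by at least $\frac12\theta_+\kappa L_i\|z_i^+-x_i^*\|_2^2$. This says exactly that $Q_i(z_i^+)\le Q_i(x_i^*)$. For $i\notin S$, we have $Q_i(z_i^+)=Q_i(w_i)$. Using (2) and $p\theta_+=\alpha$, we obtain

$$\begin{aligned}\theta_+\mathbb E_t[Q(z^+)]&\le\alpha Q(x^*)+(\theta_+-\alpha)Q(w)\\&=\alpha\Psi(x^*)+(\theta_+-\alpha)\Psi(w)+\alpha\langle g,x^*-w\rangle+\frac{\gamma_+}2\|w-x^*\|^2.\end{aligned} \tag{10}$$

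By (6), $\alpha(x^*-w)=(1-\alpha)(x-y)+\alpha(x^*-y)$. Convexity of $f$ and (3) then give

$$f(y)+\alpha\langle g,x^*-w\rangle\le(1-\alpha)f(x)+\alpha f(x^*)-\frac{\alpha\mu_\kappa}2\|y-x^*\|^2. \tag{11}$$

Finally, $w=(1-\beta)z+\beta y$, so convexity of the squared norm and (5) give

$$\frac{\gamma_+}2\|w-x^*\|^2\le\frac{(1-\alpha)\gamma}2\|z-x^*\|^2+\frac{\alpha\mu_\kappa}2\|y-x^*\|^2. \tag{12}$$

Take $\mathbb E_t$ in (9), and apply (10), (11), (12) and (7). The result is

$$\mathbb E_t[V_{t+1}]+F^*\le(1-\alpha)(V_t+F^*)+\alpha F^*,$$

as claimed. ∎

*Proof of Theorem 1.* Convexity of $\Psi$ gives $F(x^{(t)})-F^*\le V_t$, and Proposition 1 gives $\mathbb E[V_t]\le\lambda_tV_0$. Since $u^{(0)}=z^{(0)}=x^{(0)}$, we have

$$V_0=F(x^{(0)})-F^*+\frac{\gamma_0}2\kappa R_0^2\ \ge 0.$$

The bound on $\lambda_t$ in Lemma 2 now yields (4). ∎

## 4 Conclusions

We have proved the DisAPCG convergence theorem for every admissible $\mu$, $\gamma_0$ and $\kappa$, with its constants unchanged. The nonsmooth term, which earlier proofs control through the whole history of the run, needs only one auxiliary point and one chord. A single argument covers the strongly convex and non-strongly convex cases, and treats the first iteration like all the others.

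## Appendix: Proofs of The Standard Lemmas

**Proof of Lemma 1.** Let $h$ vanish outside $S$, where $|S|=\kappa$. Integrating Assumption 1 along block $i$ gives

$$f(y+\kappa U_ih_i)\le f(y)+\kappa\langle\nabla_if(y),h_i\rangle+\frac{\kappa^2L_i}2\|h_i\|_2^2 .$$

The point $y+h$ is the average of the points $y+\kappa U_ih_i$ over $i\in S$. Averaging these inequalities and using convexity of $f$ proves the claim. ∎

**Proof of Lemma 2.** Suppose that $0<\gamma_t\in[\mu_\kappa,1]$. The quadratic $a\mapsto a^2/p^2-(1-a)\gamma_t-a\mu_\kappa$ is negative at $0$ and nonnegative at $p$. It therefore has exactly one positive root $\alpha_t$, and $\alpha_t\le p$. Then $\gamma_{t+1}=\alpha_t^2/p^2$ is positive and is a convex combination of $\gamma_t$ and $\mu_\kappa$. The first assertions follow by induction.

Next, $\alpha_j=p\sqrt{\gamma_{j+1}}\ge p\sqrt{\mu_\kappa}=\sqrt{\kappa\mu}/n$, which gives the first bound on $\lambda_t$.

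For the second bound we may assume that $\lambda_t>0$. From $\gamma_{j+1}\ge(1-\alpha_j)\gamma_j$ we get $\gamma_{j+1}\ge\gamma_0\lambda_{j+1}$, and hence $\alpha_j\ge p\sqrt{\gamma_0\lambda_{j+1}}$. For $j<t$, it follows that

$$\frac1{\sqrt{\lambda_{j+1}}}-\frac1{\sqrt{\lambda_j}}=\frac{1-\sqrt{1-\alpha_j}}{\sqrt{\lambda_{j+1}}}\ge\frac{\alpha_j}{2\sqrt{\lambda_{j+1}}}\ge\frac{p\sqrt{\gamma_0}}2 .$$

Summing over $j$ gives $\lambda_t^{-1/2}\ge1+t\kappa\sqrt{\gamma_0}/(2n)$. ∎
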